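# Asymptotically Optimal Incentive Margins for Subjective Evaluations with Private Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

Radanovic and Faltings (2015) showed that a homogeneous population with private, fully mixed and stochastically relevant beliefs can be strictly incentivized to report evaluations with $n$ possible values, using $T\ge 2n$ other objects. Their margin, the smallest expected loss from a lie, can be an arbitrarily small fraction of the best possible, however large $T$ is. Under the same assumptions, we construct a minimal mechanism with payments in $[0,1]$ that is strictly truthful for every $T\ge2n$, never has a smaller margin than theirs at the same payment range, and approaches the optimal margin. Let every evaluation have prior probability at least $\rho$. With one peer per object, our margin is within $O(\sqrt{n/(T\rho)})$ of the best one-peer mechanism that knows the agent's belief. With $k$ peers, it is within $O(\sqrt{\ln n/(T\rho)}+1/\sqrt{k\rho})$ of the best mechanism that also observes the true state of the object. For $n\ge4$ and $\rho\le1/(2n)$, the first rate is worst-case optimal among minimal mechanisms up to a constant, and the second up to a factor $O(\sqrt{\ln n})$.

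## Introduction

Review sites and crowdsourcing platforms pay for opinions that they cannot check. Peer prediction makes honesty a best response by comparing the reports of different participants. A participant may, however, have her own reasons to misreport, and payments are bounded. It therefore matters how much a lie costs her. We call the smallest such cost the *margin* of a mechanism.

We study *minimal* mechanisms, which ask an agent only for her evaluation. This excludes the Bayesian Truth Serum (Prelec 2004), which also asks for a prediction. Earlier minimal mechanisms fall into three groups.

*Known prior* mechanisms (Miller, Resnick, and Zeckhauser 2005) can be optimized by linear programming (Jurca and Faltings 2006), and their geometry is well understood (Frongillo and Witkowski 2017). They need information about the agents' beliefs.

*Learning* mechanisms estimate this information from other objects, and estimation error enters their truthfulness guarantees. The binary mechanism of (Witkowski and Parkes 2013) needs a bound on belief changes. The detail-free mechanisms of (Shnayder et al. 2016; Schoenebeck and Yu 2021) have approximate guarantees. The rule of (Kamble et al. 2023) is strictly truthful once the number of objects exceeds a threshold that depends on the prior. Closest to our aim, (Han et al. 2025) learn nearly cost-optimal payments through a linear program with safety margins, and obtain truthfulness with high probability.

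*Exact private prior* mechanisms avoid estimation error by paying unbiased estimates. Examples are the binary mechanism of (Dasgupta and Ghosh 2013) and the determinant mechanism of (Kong 2020), whose sample complexity is studied in (Aznag et al. 2026; Kong 2026). The determinant mechanism allows heterogeneous agents, but it cannot penalize relabeling and gives no incentive when the joint distribution of signals is singular. Our starting point is Theorem 1 of (Radanovic and Faltings 2015), which gives strict truthfulness for every stochastically relevant belief about a homogeneous population. That mechanism simulates the quadratic scoring rule, and its margin can be $O(\delta^2/n)$ when $\Omega(\delta)$ is achievable.

We show that, in their model, exact truthfulness and asymptotically optimal margins can be had together. We know of no earlier mechanism with both properties in this model. First, we show how to guard an arbitrary payment table so that no lie is profitable under any belief, at a vanishing cost in margin (Theorem 1). We then apply the guard to a learned table and obtain our main result (Theorem 2). Finally, we prove lower bounds for $n\ge4$ signal values (Theorem 3).

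## The Setting

We use the homogeneous model of (Radanovic and Faltings 2015). Signals take values in a set $S$ of size $n\ge2$. The agent being scored believes that each object independently has a state $\omega$, drawn from a distribution $R(\omega)$ on a finite set. Given the state, the signals of all its evaluators, including her own, are independent with distribution $R(x|\omega)$. These distributions are fully mixed. The mechanism does not know them, and they may differ between agents. All probabilities refer to the belief of the scored agent.

Let $p(x)$ be the prior probability of signal $x$, and let $p_{\min}=\min_xp(x)$. Let $P_x$ be the distribution of a peer's signal when the agent observes $x$. We assume *stochastic relevance*: $P_x\ne P_r$ for $x\neq r$.

The agent evaluates one object and submits one report in $S$. The mechanism has the reports $Y\in S^k$ of $k\ge1$ peers on that object. It also has $k+1$ reports on each of $T$ objects that she did not evaluate. The original setting is $k=1$. We write $\pi_x$ for the distribution of $Y$ when the agent observes $x$ and her peers are honest, and $\pi_x(h)$ for the mean of a function $h$ under $\pi_x$.

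### Margins

All payments lie in $[0,1]$. Suppose that the other agents are honest. The *gain* $G_{xr}$ is the expected payment of an agent who observes and reports $x$, minus her expected payment if she reports $r$ instead. The *margin* is
$$\mu=\min_{x\ne r}G_{xr}.$$
A mechanism is strictly Bayes-Nash incentive compatible if $\mu>0$ for every belief in the model.

A *table* $u$ assigns to each report $z$ a payment $u_z(Y)\in[0,1]$. Its gains and margin are
$$g_{xr}(u)=\pi_x(u_x-u_r),\qquad g(u)=\min_{x\ne r}g_{xr}(u).$$
We use two benchmarks, both of which depend on the belief:

- $\Gamma_1$ is the largest margin of a table that depends on the report of one peer.
- $\Gamma_\Omega$ is the largest margin of payments $u_z(\omega)\in[0,1]$ that depend on the true state.

Given the state of the agent's object, all other reports are independent of her signal. Averaging over them shows that every mechanism has $\mu\le\Gamma_\Omega$, even if it knows the belief. In the same way, $\mu\le\Gamma_1$ when $k=1$. In particular, $0\le\Gamma_1\le\Gamma_\Omega\le1$.

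We use the following standard bounds (Cesa-Bianchi and Lugosi 2006, Appendix A). Let $M,M_1,\dots,M_N$ each be an average of $\ell$ martingale differences, every one conditionally confined to an interval of length 2. Then for $t\ge0$,
$$E\,e^{t\ell M}\le e^{\ell t^2/2},\qquad \Pr(M\ge t)\le e^{-\ell t^2/2},\qquad E\max_jM_j\le\sqrt{\frac{2\ln N}{\ell}}.\tag{1}$$

### Quadratic Scoring Rule

Given independent samples $y_1,y_2$ from $P_r$, we can score a report $r$ against a peer's report $y$ by
$$\tfrac12\left(1+\mathbb 1_{y_1=y}+\mathbb 1_{y_2=y}-\mathbb 1_{y_1=y_2}\right)\in\{0,\tfrac12,1\}.\tag{2}$$
The mean over $y_1,y_2$ is $\frac12+P_r(y)-\frac12\|P_r\|_2^2$. Hence the margin of this score is
$$q=\tfrac12\min_{x\ne r}\|P_x-P_r\|_2^2>0.$$

Radanovic and Faltings obtain such samples by designating one report on each other object as a *proxy*. They pay only if the proxies are *double-mixed*, meaning that every signal occurs among them at least twice. Their score has the same mean as (2), but its range is $[0,\frac32]$. Scaled to $[0,1]$, their mechanism has margin
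$$\mu_{RF}=\tfrac23\,q\,\Pr(\text{the proxies are double-mixed}).$$

### Threshold Scoring Rule

We also need a score for a binary event that is very sensitive near a chosen probability. It is a mixture of threshold bets (Schervish 1989), evaluated from samples in the manner of fair scores (Ferro 2014).

Let $\ell\ge2$. The inputs are an outcome bit $B$, $\ell$ *forecast* bits and $\ell$ *center* bits. Let $K_j$ be the sum of the first $j$ forecast bits. Let $t$ be the sum of the center bits plus an independent uniform integer in $[-3\sqrt\ell,3\sqrt\ell]$. If $1\le t\le\ell-1$, the score is
$$\frac12+\frac12\left(B\,\mathbb 1_{K_{\ell-1}\ge t}-\frac t\ell\,\mathbb 1_{K_\ell\ge t+1}\right)\in[0,1].\tag{3}$$
Otherwise it is $\frac12$.

Let $\bar s(a,a',a_0)$ be the expected score when all bits are independent and the outcome, forecast and center bits have means $a$, $a'$ and $a_0$. Define
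$$\psi(\delta)=\int_0^{1/\sqrt\ell}(|\delta|-s)_+\,ds.$$
This function is convex and equals $\delta^2/2$ for $|\delta|\le1/\sqrt\ell$.

**Lemma 1.** *The difference $\bar s(a,a,a_0)-\bar s(a,a',a_0)$ is nonnegative. If $a_0=a'$, it is at least $\frac{\sqrt\ell}{56}\psi(a-a')$.*

*Proof.* For $1\le t\le j$,
$$\frac d{d\theta}\Pr(\mathrm{Bin}(j,\theta)\ge t)=j\binom{j-1}{t-1}\theta^{t-1}(1-\theta)^{j-t}.$$
Apply this to both terms of (3), use $t\binom{\ell-1}t=(\ell-1)\binom{\ell-2}{t-1}$, and average over $t$. This gives
$$\partial_\theta\bar s(a,\theta,a_0)=\tfrac12(a-\theta)J(\theta),\qquad J(\theta)=(\ell-1)\Pr(\mathrm{Bin}(\ell-2,\theta)+1=t),$$
where the binomial variable is independent of $t$. The difference in the lemma is therefore $\frac12\int_{a'}^a(a-\theta)J(\theta)\,d\theta\ge0$.

Suppose that $|\theta-a_0|\le1/\sqrt\ell$. The variable $\mathrm{Bin}(\ell-2,\theta)+1-\mathrm{Bin}(\ell,a_0)$ has mean at most $\sqrt\ell+1\le2\sqrt\ell$ in absolute value, and variance at most $\ell/2$. By Chebyshev's inequality, it lies in $[-3\sqrt\ell,3\sqrt\ell]$ with probability at least $\frac12$. This interval contains at most $7\sqrt\ell$ integers, so
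$$J(\theta)\ge\frac{\ell-1}{14\sqrt\ell}\ge\frac{\sqrt\ell}{28}.$$
When $a_0=a'$, restricting the integral to these $\theta$ proves the second claim. □

## Arbitrary Payment Tables

Suppose that we are given a table $u$ that may not suit the agent's belief. We can test it on samples and use a proper score if it fails. This alone does not ensure truthfulness. A bad table occasionally passes, and when two posteriors are very close, the proper score offers almost nothing to compensate.

We therefore multiply the table by a random factor whose mean is the square of a determinant. The mean is almost 1 when the table has a sufficient margin, and it is 0 when two posteriors coincide. Obtaining a square from two independent determinants is an idea of (Kong 2020). We then design the fallback score so that its gain is at least a fixed multiple of the same square. The two branches can then be compared however close the posteriors are.

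### Guarded Payment Rule

Fix $\ell\ge2$ and set
$$\beta=8\ln(10n),\qquad\gamma=\sqrt{\beta/\ell}.$$
A *block* is an array $A=(A_{z,i})_{z\in S,\,i\le\ell}$ of independent samples with $A_{z,i}\sim\pi_z$. The empirical margin of $u$ on $A$ is
$$\hat g(u,A)=\min_{x\ne r}\frac1\ell\sum_i(u_x-u_r)(A_{x,i}).$$
Define an $n\times n$ matrix and its determinant by
$$\Phi_{zj}=\frac{\exp\left(\gamma\sum_iu_j(A_{z,i})\right)}{\sum_{j'\in S}\exp\left(\gamma\sum_iu_{j'}(A_{z,i})\right)},\qquad D(A)=\det\Phi.$$
Row $z$ of $\Phi$ is a smoothed best response to the samples from $\pi_z$. Since $\Phi$ is a stochastic matrix, $|D(A)|\le1$.

**Guarded Payment Rule.** The inputs are a table $u$, the agent's report $r$, her peers' reports $Y$, and five blocks $A^1,\dots,A^5$.

1. If $\hat g(u,A^1)\ge\gamma$, stop and pay
$$\tfrac12+D(A^2)D(A^3)\left(u_r(Y)-\tfrac12\right).$$
2. Otherwise, draw uniformly an ordered pair $(v,w)$ of distinct signals and an index $i\le\ell$.
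3. For $y\in S^k$, let $d(y)$ be the value of $D$ on the array obtained from $A^2$ by replacing row $v$ with
$$(A^2_{v,1},\dots,A^2_{v,i-1},\;y,\;A^3_{w,i+1},\dots,A^3_{w,\ell}).$$
Let $d_0$ be the same determinant with the entry $y$ omitted from the sums, and put
$$h(y)=\frac12+\frac{d(y)-d_0}{2\gamma}.$$
4. Pay the threshold score (3). Generate the outcome bit from $Y$, the center bits from row $w$ of $A^4$, and the forecast bits from row $r$ of $A^5$. Each sample $y$ independently generates a bit with mean $h(y)$.

**Theorem 1.** *Let the distributions $\pi_z$ and the table $u$ be arbitrary. Suppose that an agent with signal $x$ faces $Y\sim\pi_x$, and that $Y$ and the five blocks are independent. Then the Guarded Payment Rule is well defined, pays in $[0,1]$, and satisfies*
$$G_{xr}\ge\max\{0,\;g(u)-3\gamma\}\qquad\text{for all }x\ne r.$$

*Proof.* We first check that $h(y)\in[0,1]$. Inserting $y$ adds $c_j=\gamma u_j(y)\in[0,\gamma]$ to the exponents in row $v$. If they are added at constant speed over unit time, the derivative of $\Phi_{vj}$ is $\Phi_{vj}(c_j-\sum_{j'}\Phi_{vj'}c_{j'})$. The row thus moves by at most $\gamma$ in $\ell_1$ norm. The determinant is linear in this row, and its coefficients are determinants of stochastic matrices. Hence $|d(y)-d_0|\le\gamma$. The range of the payments is now immediate.

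Let $\alpha$ be the probability of stopping in step 1, let $\Delta=E\,D(A^2)$, and let $F_{xr}$ be the gain from steps 2–4. By independence,
$$G_{xr}=\alpha\Delta^2g_{xr}(u)+(1-\alpha)F_{xr}.\tag{4}$$

*The fallback gain.* Neither $h$ nor the center bits depend on the report. By Lemma 1, the gain conditional on $(v,w,i,A^2,A^3)$ is nonnegative.

Consider the event $(v,w)=(x,r)$, which has probability at least $1/n^2$. Let $\Delta_i$ be the mean of $D$ when row $x$ consists of $i$ samples from $\pi_x$ and $\ell-i$ samples from $\pi_r$, with the other rows as in a block. Then $\Delta_\ell=\Delta$. Also $\Delta_0=0$, since rows $x$ and $r$ of $\Phi$ are then exchangeable and swapping them negates the determinant. Conditional on this event,
$$E[\pi_x(h)-\pi_r(h)]=\frac1{2\gamma\ell}\sum_{i=1}^\ell(\Delta_i-\Delta_{i-1})=\frac\Delta{2\gamma\ell}.$$
This is at most $1/\sqrt\ell$ in absolute value, and the center bits have mean $\pi_r(h)$. Lemma 1 and Jensen's inequality give
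$$F_{xr}\ge\frac1{n^2}\cdot\frac{\sqrt\ell}{56}\,\psi\!\left(\frac\Delta{2\gamma\ell}\right)=\frac{\Delta^2}{448\,n^2\beta\sqrt\ell}.\tag{5}$$

*No lie is profitable.* If $g_{xr}(u)\ge0$, both terms of (4) are nonnegative. Suppose that $g_{xr}(u)=-s<0$. To pass step 1, the empirical gain of this pair must exceed its mean by at least $\gamma+s$. By (1),
$$\alpha\le e^{-\ell(\gamma+s)^2/2}\le(10n)^{-4}e^{-\ell s^2/2}.$$
Thus $\alpha\le\frac12$ and $\alpha s\le(10n)^{-4}/\sqrt\ell$. By (4) and (5),
$$G_{xr}\ge\frac{\Delta^2}{\sqrt\ell}\left(\frac1{896\,n^2\beta}-\frac1{(10n)^4}\right)\ge0,$$
where the last step uses $\beta\le8n^2$.

*The margin is preserved.* It remains to treat $g=g(u)\ge3\gamma$. For $z\ne j$, let $V_{zj}=\sum_i(u_z-u_j)(A_{z,i})$ in a block $A$. By (1),
$$E\,e^{-\gamma V_{zj}}\le e^{-\ell\gamma g+\beta/2}.$$
We have $\Phi_{zj}\le e^{-\gamma V_{zj}}$ and $\ell\gamma g\ge3\beta$. Together with Markov's inequality, these show that both $E\,\Phi_{zj}$ and $\Pr(V_{zj}<\ell\gamma)$ are at most $e^{-\ell\gamma g/2}$.

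Put $\epsilon=n^2e^{-\ell\gamma g/2}$, so that $\alpha\ge1-\epsilon$. The absolute values of the terms in the expansion of $\det\Phi$ sum to at most 1. Therefore
$$\det\Phi\ge2\prod_z\Phi_{zz}-1\ge1-2\sum_{z\ne j}\Phi_{zj}.$$
It follows that $\Delta\ge1-2\epsilon$ and $\Delta^2\ge2\Delta-1\ge1-4\epsilon$. By (4), $G_{xr}\ge g-5\epsilon g$. Finally, $ge^{-\ell\gamma g/2}$ decreases for $g\ge3\gamma$, so
$$5\epsilon g\le15n^2\gamma\,e^{-3\beta/2}\le3\gamma.\qquad\square$$

## Homogeneous Populations

We now obtain the blocks from other objects, using the proxies of Radanovic and Faltings, and learn the table to be guarded. We learn two candidates from a block $A$, one for each benchmark.

The *one-peer table* $u^{(1)}$ is obtained by linear programming. Let $\hat P_z$ be the empirical distribution of the first peer's report in row $z$ of $A$. Among tables that depend on that report alone, $u^{(1)}$ maximizes $\min_{x\ne r}\hat P_x(u_x-u_r)$.

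The *state table* $u^{(2)}$ is obtained by the multiplicative weights method for zero-sum games (Freund and Schapire 1999). Given a positive estimate $\hat p$ of $p$, let $\hat f_x(Y)$ be the fraction of entries of $Y$ equal to $x$, divided by $\hat p(x)$. For a distribution $\lambda$ on ordered pairs of distinct signals and a vector $f\in\mathbb R^S$, define
$$L^\lambda_z(f)=\sum_{r\ne z}\lambda_{zr}f_z-\sum_{x\ne z}\lambda_{xz}f_x.$$
Start with uniform $\lambda^1$. For $i=1,\dots,\ell$, set
$$h^i_z(Y)=\mathbb 1\{L_z^{\lambda^i}(\hat f(Y))>0\},\qquad c^i_{xr}=(h^i_x-h^i_r)(A_{x,i}),\qquad\lambda^{i+1}_{xr}\propto\lambda^i_{xr}e^{-\gamma c^i_{xr}}.$$
The table is $u^{(2)}=\frac1\ell\sum_ih^i$. Intuitively, $\lambda^i$ concentrates on the lies that have been penalized least so far, and $h^i$ is chosen to penalize them.

**Lemma 2.** *For a fixed positive $\hat p$,*
$$E\,g(u^{(1)})\ge\Gamma_1-4\sqrt{n/\ell},\qquad E\,g(u^{(2)})\ge\Gamma_\Omega-\kappa-2\gamma,$$
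*where $\kappa=2/\sqrt{kp_{\min}}+2\max_x|p(x)/\hat p(x)-1|$.*

*Proof.* The empirical and true margins of any one-peer table differ by at most $\max_z\|\hat P_z-P_z\|_1$. Writing the norm as a maximum over sign vectors, (1) bounds the mean of this error by $\sqrt{2\ln(n2^n)/\ell}\le2\sqrt{n/\ell}$. The empirical maximizer loses at most twice the error, which proves the first claim.

For the second, let $f_x(\omega)=R(x|\omega)/p(x)$. By Bayes' rule, any payments $u$ depending on $\omega$ or on $Y$ satisfy
$$\sum_{x\ne r}\lambda_{xr}\,g_{xr}(u)=\sum_zE\left[L_z^\lambda(f)\,u_z\right],$$
where the expectation is under the prior distribution of $(\omega,Y)$. Hence $\Gamma_\Omega\le\sum_zE[L^\lambda_z(f)_+]$ for every $\lambda$.

The fraction of entries of $Y$ equal to $x$ has mean $p(x)$, and it estimates $R(x|\omega)$ with mean squared error at most $p(x)/k$. Thus $E|f_x-\hat f_x|\le\kappa/2$. The absolute values of the coefficients of all the forms $L^\lambda_z$ sum to 2. Since $a_+-a\mathbb 1_{b>0}\le|a-b|$ for real $a,b$, every round satisfies
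$$\sum_{x\ne r}\lambda^i_{xr}\,g_{xr}(h^i)\ge\Gamma_\Omega-\kappa.\tag{6}$$

With $N$ experts, rate $\gamma$ and losses in $[-1,1]$, exponential weights has regret at most $(\ln N)/\gamma+\gamma\ell/2$ over $\ell$ rounds (Cesa-Bianchi and Lugosi 2006, Theorem 2.2, rescaled). As $N\le n^2$,
$$\min_{x\ne r}\frac1\ell\sum_ic^i_{xr}\ge\frac1\ell\sum_i\sum_{x\ne r}\lambda^i_{xr}c^i_{xr}-\gamma.$$
Given the earlier rounds, $c^i_{xr}$ has mean $g_{xr}(h^i)$. By (6), the right side has mean at least $\Gamma_\Omega-\kappa-\gamma$. Moreover, (1) gives
$$E\max_{x\ne r}\left(\frac1\ell\sum_ic^i_{xr}-g_{xr}(u^{(2)})\right)\le\sqrt{\frac{4\ln n}\ell}\le\gamma.$$
Subtracting proves the claim. □

### Max-Margin Peer Prediction with Private Priors

**Max-Margin Peer Prediction with Private Priors.** An agent who reports $r$ is paid as follows.

1. Designate one report on each of the $T$ other objects as its proxy. Let $\hat p$ be the empirical distribution of the proxies, and let $m$ be the count of the least frequent signal. If an object has proxy $z$, call the tuple of its other $k$ reports a *$z$-sample*.
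2. If $m<2$, pay 0. If $2\le m<14$, pay (2), using the first coordinates of two $r$-samples and of $Y$. In both cases, stop.
3. Set $\ell=\lfloor m/7\rfloor$. Arrange the first $7\ell$ samples of each signal into seven blocks.
4. From the first block, compute $u^{(1)}$, $u^{(2)}$ and $\hat q=\frac12\min_{x\ne z}\|\hat P_x-\hat P_z\|_2^2$.
5. Let $u$ be the candidate with the larger empirical margin on the second block, and call this margin $\hat g$.
6. If $\hat g\ge\hat q+12\gamma$, apply the Guarded Payment Rule to $u$ with the remaining five blocks. Otherwise pay (2) as in step 2, using two $r$-samples from the third block.

The agent's report does not affect the table or the choice of branch. When there are too few data to certify a better table, she simply faces the quadratic score.

**Theorem 2.** *Consider a homogeneous population with fully mixed and stochastically relevant private beliefs, and let $n\ge2$, $k\ge1$ and $T\ge2n$. Max-Margin Peer Prediction with Private Priors pays in $[0,1]$ and is strictly Bayes-Nash incentive compatible. There is an absolute constant $C$ such that, for every such belief, its margin satisfies*

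*(a)* $\;\mu\ge\mu_{RF}>0$;

*(b)* $\;\displaystyle\mu\ge\Gamma_1-C\sqrt{\frac n{Tp_{\min}}}$;

*(c)* $\;\displaystyle\mu\ge\Gamma_\Omega-C\sqrt{\frac{\ln n}{Tp_{\min}}}-\frac2{\sqrt{kp_{\min}}}$.

*Proof.* Every branch pays in $[0,1]$. Fix $x\ne r$, suppose that the other agents are honest, and condition on the proxies. By homogeneity, each $z$-sample has distribution $\pi_z$. By independence of the objects, the samples are independent of one another, of $Y$ and of the agent's signal. The conditional gain is 0 if $m<2$, and at least $q$ if $2\le m<14$.

Now let $m\ge14$. Let $\varepsilon_1$ be the largest absolute difference between a gain of either candidate and its estimate on the second block. By (1),
$$E\,\varepsilon_1\le\sqrt{2\ln(4n^2)/\ell}\le\gamma.$$
Let $\varepsilon_2=|\hat q-q|$. Two probability vectors are at Euclidean distance at most $\sqrt2$, so $\varepsilon_2\le2\sqrt2\max_z\|\hat P_z-P_z\|_2$. Each of these norms has mean at most $1/\sqrt\ell$, and changing one sample changes it by at most $\sqrt2/\ell$. Applying (1) to their rescaled Doob martingales gives
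$$E\max_z\|\hat P_z-P_z\|_2\le\frac{1+\sqrt{\ln n}}{\sqrt\ell}\le\frac\gamma2.$$
Thus $\varepsilon=\varepsilon_1+\varepsilon_2$ has mean at most $3\gamma$.

Let $G$ be the gain conditional on the proxies and the first two blocks. In the quadratic branch, $G\ge q$. In the guarded branch, Theorem 1 gives
$$G\ge\max\{0,\;\hat g-\varepsilon_1-3\gamma\}\ge\max\{0,\;q+9\gamma-\varepsilon\}.\tag{7}$$
So $G\ge0$ always, and $G\ge q$ whenever $\varepsilon\le9\gamma$. By Markov's inequality, the latter event has probability at least $\frac23$. Averaging over the proxies,
$$G_{xr}\ge\tfrac23\,q\Pr(m\ge2)=\mu_{RF}.$$
This is positive because $T\ge2n$ and the belief is fully mixed. We have proved (a) and strict incentive compatibility.

For (b) and (c), let $g^*=\max\{g(u^{(1)}),g(u^{(2)})\}$, so that $\hat g\ge g^*-\varepsilon_1$. In the guarded branch, (7) gives $G\ge g^*-2\varepsilon_1-3\gamma$. In the quadratic branch,
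$$G\ge q\ge\hat g-12\gamma-\varepsilon_2\ge g^*-\varepsilon-12\gamma.$$
In both cases $G\ge g^*-2\varepsilon-12\gamma$. By Lemma 2, the gain conditional on the proxies is at least
$$\max\left\{\Gamma_1-4\sqrt{n/\ell},\;\Gamma_\Omega-\kappa\right\}-20\gamma.\tag{8}$$

It remains to average over the proxies. Put $\Lambda=Tp_{\min}$. If $\Lambda<28$, the claims follow from $\mu\ge0$ for a large enough $C$, so assume $\Lambda\ge28$. Let
$$\zeta=\min\left\{1,\;\max_z|\hat p(z)/p(z)-1|\right\}.$$
Chernoff's bound gives $\Pr(\zeta>t)\le2ne^{-\Lambda t^2/3}$ for $0<t<1$. Integrating, $E\,\zeta=O(\sqrt{\ln n/\Lambda})$.

If $\zeta\le\frac12$, then $m\ge\Lambda/2\ge14$ and $\ell\ge\Lambda/28$. In this case (8) applies, with
$$\gamma=O\big(\sqrt{\ln n/\Lambda}\big),\qquad\kappa\le2/\sqrt{kp_{\min}}+4\zeta.$$
If $\zeta>\frac12$, the conditional gain is nonnegative, so it falls short of either benchmark by at most $1\le2\zeta$. Taking expectations proves (b) and (c). □

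The margin has two direct uses. If a lie brings the agent an outside benefit smaller than $b$, scaling the payments to $[0,b/\mu]$ deters it. For every fixed belief, the required payment cap therefore converges to the smallest possible one as $T$ and $k$ grow.

The margin also allows some heterogeneity. Suppose that an agent's belief about the others follows the model, but that she forms her own signal differently. If, after each signal, her posterior about the state is at total variation distance less than $\mu/2$ from the model's posterior, honesty remains her strict best response.

The improvement uses more of the available data. The original mechanism reads a second report on only two of the other objects, whereas ours may read the reports on all of them. We have not optimized the constants, and they are large.

## Limits of Minimal Mechanisms

We now show that the losses in Theorem 2 are essentially unavoidable. The lower bounds do not assume that the mechanism is truthful. Thus, for $k=1$, exact truthfulness for all beliefs costs at most a constant factor in the worst-case loss.

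**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge4$, $T\ge2n$ and $0<\rho\le1/(2n)$. Consider any minimal mechanism, possibly randomized, that pays in $[0,1]$ and does not depend on the belief.*

*(a) If $k=1$, some belief in the model with $p_{\min}\ge\rho$ has*
$$\mu\le\Gamma_1-c\min\left\{1,\sqrt{\frac n{T\rho}}\right\}.$$

*(b) For every $k\ge1$, some belief in the model with $p_{\min}\ge\rho$ has*
$$\mu\le\Gamma_\Omega-c\min\left\{1,\frac1{\sqrt{T\rho}}+\frac1{\sqrt{k\rho}}\right\}.$$

*Proof.* In each construction, we exhibit payments whose margin is positive and exceeds that of the mechanism. We may allow $R(x|\omega)=0$. Indeed, replacing $R(x|\omega)$ by $(1-\xi)R(x|\omega)+\xi p(x)$ makes the belief fully mixed, preserves $p$, and changes both margins continuously. Stochastic relevance follows from $\Gamma_\Omega>0$, which implies $f_x\ne f_r$ in the notation of Lemma 2, and from the identity
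$$E(f_x-f_r)^2=\frac{P_x(x)-P_r(x)}{p(x)}-\frac{P_x(r)-P_r(r)}{p(r)}.$$

Let $s=n-2$ and $S=\{1,\dots,s,+,-\}$. Write $W(\omega)\in[-1,1]$ for the expected payment for reporting $+$ minus that for reporting $-$, given that the agent's object has state $\omega$.

*One peer.* We use Assouad's method (Tsybakov 2009). Choose independent uniform signs $\sigma_{2i}$ for $2i\le s$, put $\sigma_{2i-1}=-\sigma_{2i}$, and put $\sigma_s=0$ if $s$ is odd. The states are $1,\dots,s$, equally likely. For $0<\delta\le\frac14$, let
$$R(j|j)=1-2\rho,\qquad R(\pm|j)=\rho(1\pm\delta\sigma_j).\tag{9}$$
Then $p_{\min}=\rho$, and the posterior probability of state $j$ after signal $\pm$ is $(1\pm\delta\sigma_j)/s$.

Consider the table that pays 0 if the peer reports $+$ or $-$. If she reports $j$, it pays $u_{j'}=\mathbb 1_{j'=j}$ and $u_\pm=\frac34\pm\frac18\sigma_j$. In every state, the peer reveals the state with probability $1-2\rho\ge\frac34$. Conditional on this event, the gains between $+$ and $-$ equal $\frac\delta{4s}\sum_j\sigma_j^2\ge\delta/6$, and all other gains are at least $\frac18$. Hence $\Gamma_1\ge\delta/8$.

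For the given mechanism,
$$2\mu\le G_{+-}+G_{-+}=\frac{2\delta}s\sum_j\sigma_jW(j).$$
Fix the agent's state $j$ with $\sigma_j\ne0$, and flip the pair of signs containing $\sigma_j$. Given the states of all objects, each affected report contributes Kullback–Leibler divergence
$$2\rho\delta\ln\frac{1+\delta}{1-\delta}\le6\rho\delta^2.$$
The expected number of affected reports is $1+4T/s\le9T/n$. By Pinsker's inequality, the flip changes the distribution of the others' reports by at most $\delta\sqrt{27T\rho/n}$ in total variation. It changes $W(j)$ by at most twice this amount. Therefore
$$E_\sigma[\sigma_jW(j)]\le\delta\sqrt{27T\rho/n}.$$
With $\delta=\frac1{100}\min\{1,\sqrt{n/(T\rho)}\}$, some $\sigma$ has $\mu\le\delta/16$. This proves (a).

*The number of peers.* Let the states be the pairs $(j,\tau)$ with $j\le s$ and $\tau=\pm1$, equally likely. Define the signals as in (9), with $\tau$ in place of $\sigma_j$. The payments $u_{j'}=\mathbb 1_{j'=j}$ and $u_\pm=\frac34\pm\frac18\tau$ show that $\Gamma_\Omega\ge\delta/4$.

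Changing $\tau$ for the agent's object affects only $k$ reports. The same calculation gives
$$\mu\le\delta\,E[\tau W(j,\tau)]\le\delta^2\sqrt{3k\rho}.$$
For $\delta=\frac1{16}\min\{1,1/\sqrt{k\rho}\}$, we obtain $\Gamma_\Omega-\mu\ge\delta/8$.

*The number of objects.* Take states $1,\dots,s$, each producing its own signal with certainty, and two more states $\omega_+,\omega_-$. State $\omega_\pm$ produces signal $\pm$ with probability $\frac34$ and the opposite sign otherwise. For $1\le\theta\le2$, give $\omega_+$ weight $2\rho\theta$, give $\omega_-$ weight $2\rho$, and give every other state weight $(1-4\rho)/s$. Normalize by $Z(\theta)=1+2\rho(\theta-1)$. Then $p_{\min}\ge\rho$, and
$$G_{+-}=\frac{3\theta W(\omega_+)+W(\omega_-)}{3\theta+1},\qquad G_{-+}=-\frac{\theta W(\omega_+)+3W(\omega_-)}{\theta+3}.\tag{10}$$

Both expressions equal $4/(3\theta+5)$ when $W(\omega_-)=-1$ and $W(\omega_+)=1-\phi^*(\theta)$, where
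$$\phi^*(\theta)=\frac{3(\theta^2-1)}{\theta(3\theta+5)}\in\left[0.4(\theta-1),\;0.75(\theta-1)\right].$$
For these values of $W$, pay $u_\pm=(1\pm W)/2$ in the two new states and $u_\pm=0$ elsewhere, and pay $u_j=\mathbb 1_{\omega=j}$. All other gains are at least $\frac12$, so $\Gamma_\Omega\ge4/(3\theta+5)$.

For the given mechanism, put $\phi(\theta)=1-W(\omega_+)$. Suppose that its margin is at least $4/(3\theta+5)-\eta$, where $\eta\ge0$. The second equation of (10) and $W(\omega_-)\ge-1$ give $\phi(\theta)\ge\phi^*(\theta)-4\eta$. The identity
$$3(3\theta+1)G_{+-}+(\theta+3)G_{-+}=8\theta\,W(\omega_+)$$
gives $\phi(\theta)\le\phi^*(\theta)+2\eta$.

Let $\delta=\frac14\min\{1,1/\sqrt{T\rho}\}$, $\theta_1=1+\delta$ and $\eta=\delta/200$. If the margin bound held at all of $\theta=1,\theta_1,\theta_1^2$, we would have
$$\phi(1)\le0.01\,\delta,\qquad\phi(\theta_1)\ge0.38\,\delta,\qquad\phi(\theta_1^2)\le2\delta.\tag{11}$$
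Now $\phi(\theta)$ is the mean of a nonnegative function of the states of the $T$ other objects, and this function does not depend on $\theta$. A sequence of states containing $\omega_+$ exactly $N$ times has probability $\theta^N/Z(\theta)^T$ times its probability at $\theta=1$. The Cauchy–Schwarz inequality gives
$$\phi(\theta_1)^2\le\phi(1)\,\phi(\theta_1^2)\left(\frac{Z(\theta_1^2)}{Z(\theta_1)^2}\right)^T\le\phi(1)\,\phi(\theta_1^2)\,(1+2\rho\delta^2)^T\le2\,\phi(1)\,\phi(\theta_1^2).$$
This contradicts (11). So one of the three beliefs has $\Gamma_\Omega-\mu>\delta/200$. Taking the worse of the last two constructions proves (b). □

The beliefs (9) also show how much Theorem 2 can gain. They satisfy
$$\|P_+-P_-\|_2^2\le4\delta^2/s+8\rho^2\delta^4\le9\delta^2/n.$$
Thus $\mu_{RF}\le3\delta^2/n$ for every $T$, while $\Gamma_1\ge\delta/8$. On fully mixed beliefs close to (9), with $k=1$ and $T$ large, our margin is larger by a factor $\Omega(n/\delta)$.

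## Conclusion

For a homogeneous population with fully mixed and stochastically relevant private beliefs, one minimal mechanism is strictly truthful from $2n$ other objects onward and approaches the best one-peer margin as the number of objects grows. If the number of peers grows too, it approaches the margin of a mechanism that knows both the belief and the true state.

For $n\ge4$ and $\rho\le1/(2n)$, the worst-case rate is tight for one peer. For the state benchmark, a factor $\sqrt{\ln n}$ remains between the bounds. Like the original theorem, our results concern the truthful equilibrium and do not exclude others. Whether the same margins are compatible with making truthfulness the best-paid equilibrium is a natural next question.
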